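# SHARP LOWER BOUNDS FOR THE SIZE OF JACKKNIFE EMPIRICAL LIKELIHOOD CONFIDENCE SETS FOR PARTIAL AREAS UNDER ROC CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Lu and Zhao (2017) proposed jackknife empirical likelihood (JEL) intervals for the partial area under the ROC curve (pAUC) and reported that they are narrower than jackknife normal intervals. We give a sharp limit on this gain. For any $N$ pseudo-values with standard deviation $S>0$ and any critical value $c>0$, the JEL interval has length at least $2S(1-e^{-c/N})^{1/2}$. At the 95% level it therefore saves less than a fraction $1/N$ of the length. For $d$ parameters and a nonsingular covariance matrix, we obtain the corresponding sharp bound on volume whenever $N\ge(d+1)(c+4)^2/8$. Equality holds exactly when the pseudo-values are divided equally among the vertices of a simplex. The bounds are deterministic and apply also to the ordinary empirical likelihood for a mean. They are attained by pAUC data at suitable sample sizes and thresholds. None of the 36 average JEL lengths published for the pAUC by those authors is compatible with the jackknife length reported beside it.

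*Key words and phrases:* Jackknife empirical likelihood, length of confidence interval, partial AUC, simplex, volume inequality.

## 1. Introduction

The ROC curve describes how well a marker separates cases, with distribution $F$, from controls, with distribution $G$. In terms of the survival functions it is $\mathrm{ROC}(t)=S_F\{S_G^{-1}(t)\}$. When only false positive rates below $P_0$ are acceptable, a marker is judged by $\mathrm{pAUC}(P_0)=\int_0^{P_0}\mathrm{ROC}(t)dt$. The partial area under the ordinal dominance curve (pODC) plays the same role for false negative rates.

Jing, Yuan and Zhou (2009) introduced the JEL, which applies the empirical likelihood of Owen (1988, 1990) to jackknife pseudo-values. Adimari and Chiogna (2012) used it for the pAUC. Starting from the estimator of Wang and Chang (2011), Yang, Lu and Zhao (2017) justified both a jackknife normal interval and a JEL interval for the pAUC and the pODC. Their numerical case for the JEL rests on length: its reported intervals for the pAUC are about 4% to 11% shorter. They also suggested extending the method to correlated pAUCs. This raises the question of how small a JEL confidence set can be, relative to the normal set built from the same pseudo-values.

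The closest statistical results that we know are asymptotic. Fang and Mukerjee (2005) derived higher-order expansions of expected length, and found that empirical likelihood loses much of its advantage under this criterion. Lam (2019) and Duchi, Glynn and Namkoong (2021) showed that the endpoints agree to first order with the normal endpoints. These results give no explicit bound for a given sample. Tsao (2004) obtained finite-sample bounds, but for coverage.

The closest geometric result is the reverse Brascamp–Lieb inequality of Barthe (1998), which continues work of Ball (1991). It implies that, among centered isotropic distributions on a sphere, the convex hull of the support is smallest for the regular simplex; see also Lutwak, Yang and Zhang (2007). The convex hull is the limit of the empirical likelihood region as the critical value tends to infinity. Barthe's inequality can also bound integrals of powers of the likelihood ratio. Such integrals average the volume over all critical values, whereas a confidence region uses a single one.

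In this paper, we prove sharp bounds at a single critical value. For one parameter there is no restriction on the sample size or the level. For several parameters we need either an explicit lower bound on the sample size, or pseudo-values with equal Mahalanobis distances. The proof of the volume bound does not use Barthe's inequality. It combines integration by parts, as in the method of Stein (1986), with a comparison argument for a convolution equation.

Section 2 states the bounds, and Section 3 compares them with published simulations. Section 4 shows that correlated pAUCs can attain them. Section 5 is a discussion. The proofs for Section 2 are in the supplementary material that follows it.

## 2. Main Results

Let $X_1,\ldots,X_m$ be the cases and $Y_1,\ldots,Y_n$ the controls, and put $N=m+n$. The estimator of Wang and Chang (2011) is

$$\widetilde{\mathrm{pAUC}}(P_0)=P_0-\frac1m\sum_{i=1}^m\min\{S_{G,n}(X_i),P_0\},\qquad S_{G,n}(x)=\frac1n\sum_{j=1}^nI(Y_j>x).$$

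Let $\tilde\theta\in\mathbb R^d$ be a vector of such estimators, or any other statistic, and let $\tilde\theta_{(-i)}$ be its value without subject $i$. Write $E_N$ for the average over $i=1,\ldots,N$, and define

$$V_i=N\tilde\theta-(N-1)\tilde\theta_{(-i)},\qquad \bar V=E_NV_i,\qquad \Sigma=E_N(V_i-\bar V)(V_i-\bar V)^{\top}.$$

The JEL statistic is

$$l(\theta)=-2\sup\Big\{\sum_{i=1}^N\log w_i:\ w_i>0,\ E_Nw_i=1,\ E_Nw_iV_i=\theta\Big\},$$

with $l(\theta)=\infty$ if no weights satisfy the constraints. For $c>0$, usually a quantile of $\chi_d^2$, the JEL and jackknife normal confidence sets are

$$I_{\rm JEL}(c)=\{\theta:l(\theta)\le c\},\qquad I_{\rm JKN}(c)=\{\theta:N(\theta-\bar V)^\top\Sigma^{-1}(\theta-\bar V)\le c\}.$$

We write $|\cdot|$ for the length or volume of a set. The results treat $V_1,\ldots,V_N$ as arbitrary vectors, so they also cover the ordinary empirical likelihood for a mean. We use the following conditions, each of which can be checked from the data.

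A.1. $\Sigma$ is nonsingular.

A.2. $N\ge(d+1)(c+4)^2/8$.

A.3. $(V_i-\bar V)^\top\Sigma^{-1}(V_i-\bar V)$ is the same for all $i$.

Call the pseudo-values a *balanced simplex* if they consist of $d+1$ affinely independent points, each repeated $N/(d+1)$ times.

For $d=1$, write $\Sigma=S^2$ and $I_{\rm JEL}(c)=[\theta_-(c),\theta_+(c)]$. Let $\Delta(c)=\theta_+(c)+\theta_-(c)-2\bar V$ measure the asymmetry of the interval.

**Theorem 1.** *Let $d=1$. Under* A.1, *for every $c>0$,*

$$|I_{\rm JEL}(c)|^2\ \ge\ 4S^2(1-e^{-c/N})+\frac1N\int_0^ce^{-(c-b)/N}\Delta(b)^2\,db. \tag{2.1}$$

*In particular $|I_{\rm JEL}(c)|\ge2S(1-e^{-c/N})^{1/2}$, with equality if and only if the pseudo-values take two values equally often.*

The normal interval has length $2S(c/N)^{1/2}$, and $(1-e^{-x})/x\ge e^{-x/2}$. This gives the following.

**Corollary 1.** *Let $d=1$. Under* A.1, *for every $c>0$,*

$$\frac{|I_{\rm JEL}(c)|}{|I_{\rm JKN}(c)|}\ge\Big(\frac{1-e^{-c/N}}{c/N}\Big)^{1/2}\ge1-\frac c{4N}. \tag{2.2}$$

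At the 95% level $c=3.84$, so the ratio exceeds $1-1/N$.

For general $d$, let $U_1,\ldots,U_d$ be independent with $U_j\sim\mathrm{Beta}(1,j/(d+1))$, and put

$$\Omega_d(t)=\frac{(d+1)^{(d+1)/2}}{d!}\,P(U_1\cdots U_d\ge e^{-t}).$$

For example, $\Omega_1(t)=2(1-e^{-t})^{1/2}$.

**Theorem 2.** *Let $d\ge1$ and $c>0$. Under* A.1 *and either* A.2 *or* A.3,

$$|I_{\rm JEL}(c)|\ \ge\ (\det\Sigma)^{1/2}\,\Omega_d\Big(\frac{(d+1)c}{2N}\Big). \tag{2.3}$$

*Equality holds if and only if the pseudo-values are a balanced simplex.*

At the 95% level, A.2 requires $N\ge38$ for two parameters and $N\ge70$ for three. It places no restriction on skewness or outliers.

**Corollary 2.** *Under the conditions of Theorem 2, $|I_{\rm JEL}(c)|/|I_{\rm JKN}(c)|\ge R_d(c/N)$, where $R_d(c/N)$ is the right side of (2.3) divided by $|I_{\rm JKN}(c)|$. The function $R_d$ does not depend on the data. It satisfies $R_d(x)\ge e^{-dx/2}$ and, for fixed $d$,*

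$$R_d(x)=1-\frac{d(5d+4)}{12(d+2)}\,x+O(x^2),\qquad x\to0.$$

**Remark 1.** Under A.3 the standardized pseudo-values form a centered isotropic distribution on a sphere, and (2.3) holds for all $c$. Letting $c\to\infty$ recovers Barthe's bound on the convex hull for such distributions with rational weights. Theorem 2 shows that the simplex is already extremal at each finite level.

## 3. Numerical Studies

Tables 3 and 5 of Yang, Lu and Zhao (2017) give average lengths of 95% intervals for the pAUC and the pODC, in six settings at each of six sample sizes. Following their description, we take the JKN columns to be the intervals from their Theorem 2, computed on the same data sets as the JEL columns. Since (2.2) holds for each data set, it also bounds the ratio of the average lengths.

Table 1 compares the bound with the largest published ratio among the six settings. To allow for rounding, we added 0.0005 to each JEL length and subtracted 0.0005 from each JKN length. The ratios are then rounded up and the bound is rounded down.

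Table 1. Ratio of JEL length to JKN length at the 95% level.

| $m=n$ | 20 | 30 | 40 | 50 | 80 | 100 |
|---|---|---|---|---|---|---|
| Lower bound (2.2) | 0.976 | 0.984 | 0.988 | 0.990 | 0.994 | 0.995 |
| Largest published ratio, pAUC | 0.963 | 0.958 | 0.956 | 0.950 | 0.937 | 0.929 |
| Largest published ratio, pODC | 0.994 | 0.986 | 0.981 | 0.977 | 0.961 | 0.964 |

All 36 ratios for the pAUC lie below the bound, as do all 24 ratios for the pODC with $m=n\ge40$. For example, at $m=n=100$ an average JKN length of 0.103 forces an average JEL length of at least 0.102. The published value is 0.093.

These entries therefore cannot be the lengths of the intervals as defined. The published differences for the pAUC stay between 0.009 and 0.013 at all sample sizes. This suggests an error in locating the endpoints numerically, but we have not seen the code. The discrepancy does not bear on the limit theorems of that paper.

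## 4. An Application

Pseudo-values of a pAUC have a special structure, so one might expect a better bound for them. The following example, with $d$ markers measured on the same subjects, shows that no better bound holds for all thresholds.

**Proposition 1.** *Let $q=d+1$, let $m<n$ be positive multiples of $q$, and let*

$$P_0=\frac1q\Big(1+d\,\frac{m-1}{n-1}\Big).$$

*Let $\tilde\theta$ be the vector of estimators $\widetilde{\mathrm{pAUC}}(P_0)$ for the $d$ markers. If the subjects are independent and the markers have a positive joint density on $\mathbb R^d$ in each population, then with positive probability the pseudo-values are a balanced simplex.*

*Proof.* Divide the cases into equal groups labeled $0,\ldots,d$, and do the same for the controls. Consider the event that each marker $j=1,\ldots,d$ orders the subjects as follows, from largest to smallest:

1. controls in group $j$;
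2. cases outside group $j$;
3. the remaining controls;
4. cases in group $j$.

This event has positive probability. On it, $S_{G,n}(X_i)$ for marker $j$ equals $1/q$ outside group $j$ and $1$ in group $j$.

Deleting a case in group $g$ changes $\tilde\theta_j$ by

$$\frac{P_0-1/q}{m-1}\Big\{I(g=j)-\frac1q\Big\}.$$

Deleting a control in group $g$ replaces the value $1/q$ by $1/q-\{I(g=j)-1/q\}/(n-1)$, which is at most $P_0$. It therefore changes $\tilde\theta_j$ by

$$\frac{d}{q(n-1)}\Big\{I(g=j)-\frac1q\Big\}.$$

The two changes agree by the choice of $P_0$. Hence $V_i$ is a fixed nonsingular affine function of $(I(g=1),\ldots,I(g=d))$, and each group contains $N/q$ subjects. ∎

For one marker, $P_0=0.6$ with $(m,n)=(20,96)$ is an example.

## 5. Discussion

At a common critical value, a JEL interval can save at most a fraction $c/(4N)$ of the length of the jackknife normal interval. By (2.1), asymmetry only raises the lower bound. A preference for the JEL should therefore rest on its coverage or its shape. Inequality (2.2) also gives a simple check on any program that computes these intervals.

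Our comparison concerns the normal set based on the jackknife covariance matrix. It does not cover intervals that use another variance estimator or another critical value.

We conjecture that (2.3) holds under A.1 alone. Theorem 1 proves this for $d=1$. For $d\ge2$, we have not proved it when both A.2 and A.3 fail. We also have not determined the exact minimum when $d+1$ does not divide $N$.

## Supplementary Materials

### S1. Preliminaries

Put $q=d+1$. Both confidence sets are affine equivariant, so we assume $\bar V=0$ and $\Sigma=I_d$. The vectors $v_i=(1,V_i^\top)^\top\in\mathbb R^q$ then satisfy $E_Nv_iv_i^\top=I_q$.

Let $K$ be the open convex cone of all $y=(y_0,\ldots,y_d)^\top$ of the form $E_Nw_iv_i$ with every $w_i>0$. For $y\in K$, let

$$L(y)=\max\{E_N\log w_i:\ w_i>0,\ E_Nw_iv_i=y\}.$$

Feasible weights satisfy $w_i\le Ny_0$, so the maximum is attained, and the maximizer is unique by strict concavity. From now on $w_i=w_i(y)$ denotes this maximizer.

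By Lagrange multipliers, $w_i=1/(x^\top v_i)$ for some $x\in\mathbb R^q$. The map $x\mapsto y=E_N\{v_i/(x^\top v_i)\}$ has derivative $-M$, where

$$M=E_Nw_i^2v_iv_i^\top$$

is positive definite. Thus $x$ is a smooth function of $y$, and

$$\nabla L=x,\qquad \nabla^2L=-M^{-1},\qquad \nabla w_i=w_i^2M^{-1}v_i. \tag{S.1}$$

As $y$ approaches a boundary point of $K$, the weights stay bounded and their minimum tends to zero. Hence $L\to-\infty$ there. For $s>0$ we have $w_i(sy)=sw_i(y)$ and $L(sy)=\log s+L(y)$.

On the interior of the convex hull of the $V_i$, define

$$\tau(\theta)=-qL(1,\theta)=\frac{q\,l(\theta)}{2N}.$$

Then $I_{\rm JEL}(c)=\{\tau\le t_c\}$, where $t_c=qc/(2N)$. Since $x^\top y=1$, at $y=(1,\theta)$ we have

$$\frac1{w_i}=1-\frac{\nabla l(\theta)^\top(V_i-\theta)}{2N},\qquad l(\theta)=2\sum_{i=1}^Nh(w_i), \tag{S.2}$$

where $h(w)=w-1-\log w\ge0$.

The function $\tau$ is smooth, has a positive definite Hessian, and tends to infinity at the boundary. Its minimum is $\tau(0)=0$, where the Hessian is $qI_d$. Polar coordinates now show that

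$$f(t)=\frac{d}{dt}\,|\{\tau\le t\}|$$

is positive, continuous and integrable on $(0,\infty)$, and that

$$f(t)\sim C_d\,t^{d/2-1},\qquad t\to0. \tag{S.3}$$

Here $C_dt^{d/2-1}$ is the derivative of the volume of the ball $\{q\|\theta\|^2/2\le t\}$, so $C_d$ does not depend on the data.

### S2. Proof of Theorem 1

The endpoints are smooth in $c>0$, with $\theta_\pm'=1/l'(\theta_\pm)$. Put $a_\pm=\theta_\pm+2N\theta_\pm'$. By (S.2), the weights at $\theta_\pm$ are $(a_\pm-\theta_\pm)/(a_\pm-V_i)$. They are positive, so $a_-<V_i<a_+$. They average to one, so writing $V_i-\theta_\pm=(a_\pm-\theta_\pm)-(a_\pm-V_i)$ and expanding the square gives

$$E_N\frac{(V_i-\theta_\pm)^2}{a_\pm-V_i}=\theta_\pm-\bar V.$$

Let $W=\theta_+-\theta_-$. Subtracting these two identities and applying the Cauchy–Schwarz inequality to each term,

$$W=E_N\Big\{\frac{(V_i-\theta_+)^2}{a_+-V_i}+\frac{(V_i-\theta_-)^2}{V_i-a_-}\Big\}\ge\frac{E_N(2V_i-\theta_+-\theta_-)^2}{a_+-a_-}=\frac{4S^2+\Delta^2}{W+2NW'}. \tag{S.4}$$

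Therefore $(e^{c/N}W^2)'\ge e^{c/N}(4S^2+\Delta^2)/N$. Integrating from $W(0+)=0$ proves (2.1).

Suppose $W(c)^2=4S^2(1-e^{-c/N})$. Then $\Delta=0$ and equality holds in (S.4) throughout $(0,c)$. The first fact gives $a_++a_-=\theta_++\theta_-=2\bar V$. The second says that every $V_i$ solves

$$(V-\theta_+)(V-a_-)+(V-\theta_-)(V-a_+)=0.$$

The roots of this quadratic sum to $2\bar V$. Since the $V_i$ have mean $\bar V$ and are not constant, the two roots occur equally often. Conversely, such data have $l(\theta)=-N\log\{1-(\theta-\bar V)^2/S^2\}$, which gives equality. ∎

### S3. A convolution identity for the volume

We show that $f$ satisfies a convolution equation with a remainder that vanishes for a balanced simplex. Section S4 shows that the remainder is nonnegative under A.2 or A.3.

Define

$$\sigma_i=\frac{\|v_i\|^2}{q},\qquad \rho_i(y)=\frac{w_i^2v_i^\top M^{-1}v_i}{q}.$$

Then $E_N\sigma_i=1$, and A.3 says that $\sigma_i=1$ for all $i$. Also $\rho_i(sy)=\rho_i(y)$, and $0<\rho_i\le N/q$ because $M\succeq w_i^2v_iv_i^\top/N$.

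For $k\ge N$, introduce a measure on $K$ and an operator,

$$d\nu_k=e^{q(kL-y_0)}dy,\qquad \mathcal AB(w)=\Big(1-\frac kw\Big)B(w)-B'(w).$$

Here $\mathcal A$ is a Stein operator for the gamma distribution with shape $k+1$.

**Lemma 1.** *If $B$ is continuously differentiable on $(0,\infty)$ and $|B(w)|+w|B'(w)|\le C\sqrt w$, then for each $i$,*

$$\int\mathcal AB(w_i)\,d\nu_k=\int(\rho_i-1)B'(w_i)\,d\nu_k.$$

*Proof.* The density of $\nu_k$ is $e^{-qy_0}\prod_jw_j^{qk/N}$, with $qk/N\ge2$ and $w_j\le Ny_0$. The section of $K$ at height $y_0$ has volume proportional to $y_0^d$. Hence all terms are integrable.

By (S.1), the derivatives of $w_i$, $L$ and $y_0$ in the direction $v_i$ are $q\rho_i$, $1/w_i$ and $1$. The derivative of $B(w_i)e^{q(kL-y_0)}$ in that direction is therefore

$$q\{\rho_iB'(w_i)-(1-k/w_i)B(w_i)\}e^{q(kL-y_0)}.$$

A line parallel to $v_i$ that meets $K$ does so in a half-line, and $B(w_i)e^{q(kL-y_0)}$ tends to zero at both ends. By Fubini's theorem the derivative integrates to zero over $K$. ∎

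We next construct two test functions. For $u,r>0$, put $a=(1+u)e^r$ and

$$\beta_0(u,r)=\frac1{a-1},\qquad\beta_1(u,r)=\frac{ra-e^r+1}{(a-1)^2},\qquad b_j=-u\,\partial_u\beta_j.$$

Differentiation gives

$$b_0=\frac{ue^r}{(a-1)^2},\qquad b_1=\eta\,b_0,\qquad \eta(u,r)=r-\frac{2(e^r-1-r)}{a-1}.$$

Since $a>e^r$ and $r(e^r+1)\ge2(e^r-1)$,

$$0<\eta\le r. \tag{S.5}$$

For $j=0,1$, define

$$B_j(w)=w\int_0^\infty\!\!\int_0^\infty e^{-uw-kr}\beta_j\,du\,dr.$$

Differentiating, and integrating by parts in $u$, yields

$$B_j'(w)=\int_0^\infty\!\!\int_0^\infty e^{-uw-kr}b_j\,du\,dr. \tag{S.6}$$

We have $b_0\le\beta_0\le1/(u+r)$ and $0\le\beta_1\le r\beta_0$. Thus $\beta_0,\beta_1,b_0,b_1$ all lie between $0$ and $(1+r)/\sqrt{ur}$, and both $B_j$ satisfy the hypothesis of Lemma 1.

**Lemma 2.** *With $\psi$ the digamma function, $\mathcal AB_0(w)=\log w-\psi(k+1)$. Moreover, $\mathcal AB_1+B_0'$ is constant.*

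*Proof.* The operator $\mathcal D=\partial_r-(1+u)\partial_u$ annihilates $a$. Hence $\mathcal D\beta_0=0$ and $\mathcal D\beta_1=(a-e^r)/(a-1)^2=b_0$.

Restrict the integral defining $B_j$ to $r>r_0>0$, and call the result $B_{j,r_0}$. Integrate by parts in $u$ in $B_{j,r_0}$, and in $r$ in $kB_{j,r_0}/w$. This gives

$$\mathcal AB_{j,r_0}(w)=\int_{r_0}^\infty e^{-kr}\beta_j(0,r)\,dr-e^{-kr_0}\int_0^\infty e^{-uw}\beta_j(u,r_0)\,du-\int_{r_0}^\infty\!\!\int_0^\infty e^{-uw-kr}\mathcal D\beta_j\,du\,dr.$$

Subtract the value at $w=1$, which removes the first term, and let $r_0\to0$. For $j=0$, dominated convergence and Frullani's integral give

$$\mathcal AB_0(w)-\mathcal AB_0(1)=\int_0^\infty\frac{e^{-u}-e^{-uw}}u\,du=\log w.$$

Since $w^ke^{-w}\mathcal AB_0=-(w^ke^{-w}B_0)'$, the function $\mathcal AB_0$ has mean zero under the gamma distribution with shape $k+1$. So $\mathcal AB_0(1)=-\psi(k+1)$.

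For $j=1$, the second term tends to zero because $\beta_1(u,r_0)\le r_0/(u+r_0)$. The third term tends to $-B_0'(w)$. ∎

To state the identity, fix $T>0$ and put $z_T=q(e^{T/q}-1)$. For $0<z<z_T$, let

$$r(z)=T-q\log(1+z/q),\qquad\varepsilon(z)=1-e^{-r(z)}.$$

Define

$$\chi_0(w,T)=e^{-T}\int_0^{z_T}\frac{z\,dz}{(z+\varepsilon w)^2},\qquad \chi_1(w,T)=e^{-T}\int_0^{z_T}\frac{z\,\eta(z/w,r(z))\,dz}{(z+\varepsilon w)^2}.$$

Both are positive, and $\chi_0$ is strictly decreasing in $w$. With $w_i$ and $\rho_i$ evaluated at $y=(1,\theta)$, let

$$Q(\theta,T)=E_N\{(\sigma_i-\rho_i)\chi_0(w_i,T)+(\sigma_i-1)(\rho_i-1)\chi_1(w_i,T)\}.$$

Finally, define the positive, bounded and continuous kernel

$$\kappa(t)=\sum_{j=1}^d\frac{1-e^{-jt/q}}{e^t-1}.$$

**Lemma 3.** *Under* A.1, *for almost every $t>0$,*

$$tf(t)-\int_0^t\kappa(t-s)f(s)\,ds=q\int_{\{\tau<t\}}Q(\theta,t-\tau(\theta))\,d\theta. \tag{S.7}$$

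Without its right side, (S.7) has the form of the classical equation for an infinitely divisible density on the half-line (Steutel and van Harn (2004)).

*Proof.* Since $L=E_N\log w_i$, Lemmas 1 and 2 give

$$\int\{\psi(k+1)-L\}\,d\nu_k=\int E_N(1-\rho_i)B_0'(w_i)\,d\nu_k.$$

Write $1-\rho_i=(\sigma_i-\rho_i)+(1-\sigma_i)$. Because $E_N\sigma_i=1$, Lemma 2 shows that

$$E_N(1-\sigma_i)B_0'(w_i)=E_N(\sigma_i-1)\mathcal AB_1(w_i).$$

The $\sigma_i$ do not depend on $y$, so a second use of Lemma 1 gives

$$\int\{\psi(k+1)-L\}\,d\nu_k=\int E_N\{(\sigma_i-\rho_i)B_0'(w_i)+(\sigma_i-1)(\rho_i-1)B_1'(w_i)\}\,d\nu_k. \tag{S.8}$$

Now substitute $y=s(1,\theta)$. Then $L=\log s-\tau(\theta)/q$ and

$$d\nu_k=s^{q(k+1)-1}e^{-qs}ds\cdot e^{-k\tau(\theta)}d\theta.$$

After dividing by a constant, we may treat $s$ as a gamma variable with shape $q(k+1)$ and rate $q$. Thus $E\log s=\psi(qk+q)-\log q$. By Gauss's multiplication formula and the integral representation of $\psi$,

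$$qE\log s-q\psi(k+1)=\sum_{j=1}^d\{\psi(k+1+j/q)-\psi(k+1)\}=\int_0^\infty e^{-kT}\kappa(T)\,dT.$$

Hence $q$ times the left side of (S.8) becomes

$$\int_0^\infty\Big\{t-\int_0^\infty e^{-kT}\kappa(T)\,dT\Big\}e^{-kt}f(t)\,dt.$$

This is the Laplace transform of the left side of (S.7).

For the right side, use (S.6) and $Ee^{-uws}=(1+uw/q)^{-q(k+1)}$. Substitute $z=uw$ and then $T=r+q\log(1+z/q)$. Since $b_0\,du=e^{-r}z(z+\varepsilon w)^{-2}dz$, we obtain

$$EB_j'(sw)=\int_0^\infty e^{-kT}\chi_j(w,T)\,dT,\qquad j=0,1.$$

Thus $q$ times the right side of (S.8) becomes

$$q\int\!\!\int_0^\infty e^{-k\{T+\tau(\theta)\}}Q(\theta,T)\,dT\,d\theta,$$

which is the Laplace transform of the right side of (S.7). It converges absolutely, because $\sigma_i$ and $\rho_i$ are bounded, the $\chi_j$ are positive, and $B_j'(w_i)$ is $\nu_k$-integrable. The two transforms agree for all $k\ge N$, and uniqueness of the Laplace transform proves (S.7). ∎

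### S4. The sign of the remainder

**Lemma 4.** *Let $w,\mu,T>0$, with $\mu\ne w$ and $T\{2h(w)+4\}\le1$. Then*

$$\frac{w+\mu}{w-\mu}\{\chi_0(\mu,T)-\chi_0(w,T)\}>\chi_1(w,T).$$

*Proof.* Write $D_w=z+\varepsilon w$. Since $(w+\mu)D_w\ge wD_\mu$,

$$\frac{w+\mu}{w-\mu}\Big(\frac1{D_\mu^2}-\frac1{D_w^2}\Big)=\frac{\varepsilon(w+\mu)(D_w+D_\mu)}{D_w^2D_\mu^2}>\frac{\varepsilon(w+\mu)}{D_w^2D_\mu}\ge\frac{\varepsilon w}{D_w^3}.$$

By (S.5), it suffices to prove

$$\int_0^{z_T}\frac{\varepsilon w}{D_w}\,\frac{z\,dz}{D_w^2}\ \ge\ \int_0^{z_T}r(z)\,\frac{z\,dz}{D_w^2}. \tag{S.9}$$

On $(0,z_T)$ we have $-\varepsilon'=e^{-T}(1+z/q)^{q-1}\in[e^{-T},1]$. Consequently

$$\omega:=\frac{z+\varepsilon}{\varepsilon-z\varepsilon'}\in[1,e^T].$$

Also $z+\varepsilon$ is nondecreasing, so $z+\varepsilon\le z_T\le Te^{T/2}$, using $q\ge2$.

The variable $\zeta=z/D_w$ increases from $0$ to $1$, with derivative $w(\varepsilon-z\varepsilon')/D_w^2$. Put $\delta=1-\zeta+\zeta w=w(z+\varepsilon)/D_w$. Then

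$$\frac{z\,dz}{D_w^2}=\omega\,\frac\zeta\delta\,d\zeta,\qquad\frac{\varepsilon w}{D_w}=1-\zeta,\qquad\varepsilon=(z+\varepsilon)\frac{1-\zeta}\delta.$$

Since $r\le2\sinh(r/2)=e^{r/2}\varepsilon$ and $r\le T$, it follows that $r\le Te^T(1-\zeta)/\delta$.

Let $J_p=\int_0^1\zeta(1-\zeta)\delta^{-p}d\zeta$. The left side of (S.9) is at least $J_1$, and the right side is at most $Te^{2T}J_2$.

If $w\ge1$, then $\delta\ge1$ and $J_2\le J_1$. If $w<1$, then $(1-\zeta)/\delta$ decreases in $\zeta$ and $1/\delta$ increases. Chebyshev's association inequality for the density $2\zeta$ then gives

$$\frac{J_2}{J_1}\le\int_0^1\frac{2\zeta}\delta\,d\zeta=\sum_{j\ge0}\frac{2(1-w)^j}{j+2}\le\frac53+2\sum_{j\ge2}\frac{(1-w)^j}j=\frac53+2h(w).$$

In both cases,

$$Te^{2T}J_2/J_1\le e^{2T}\,T\{2h(w)+2\}\le e^{2T}(1-2T)\le1.$$

This proves (S.9). ∎

**Lemma 5.** *Assume* A.1 *and either* A.2 *or* A.3. *If $T>0$ and $\tau(\theta)+T\le t_c$, then $Q(\theta,T)\ge0$. If equality holds, then $\sigma_i=1$ for all $i$, and the weights $w_i(1,\theta)$ take at most $q$ values.*

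*Proof.* We compare the weights with the eigenvalues of $M$, a step related to the determinant inequality used by Ball and Barthe. Write $M=\sum_{j=1}^q\mu_j^2e_je_j^\top$ with $\mu_j>0$ and orthonormal $e_j$. Put

$$\pi_{ij}=\frac{(e_j^\top v_i)^2}{\|v_i\|^2},\qquad\xi_{ij}=\frac{w_i}{\mu_j}.$$

Then $\sum_j\pi_{ij}=1$ and $\rho_i=\sigma_i\sum_j\pi_{ij}\xi_{ij}^2$. For each $j$,

$$qE_N\sigma_i\pi_{ij}(\xi_{ij}^2-1)=\mu_j^{-2}e_j^\top Me_j-e_j^\top e_j=0.$$

We may therefore add $\sum_j\chi_0(\mu_j,T)E_N\sigma_i\pi_{ij}(\xi_{ij}^2-1)$ to $Q$. Suppressing $T$, this gives

$$Q=E_N\sum_j\pi_{ij}\Big[\sigma_i(\xi_{ij}^2-1)\{\chi_0(\mu_j)-\chi_0(w_i)\}+(\sigma_i-1)(\sigma_i\xi_{ij}^2-1)\chi_1(w_i)\Big]. \tag{S.10}$$

Under A.3, $\sigma_i=1$ and the second term in brackets vanishes. The first is positive unless $w_i=\mu_j$, because $\chi_0$ is strictly decreasing.

Under A.2, (S.2) gives $2h(w_i)\le l(\theta)$, and so

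$$T\{2h(w_i)+4\}\le\frac q{2N}\{c-l(\theta)\}\{l(\theta)+4\}\le\frac{q(c+4)^2}{8N}\le1.$$

Thus Lemma 4 applies to every $w_i$. By the identity $(\sigma-1)(\sigma\xi^2-1)=(\sigma\xi-1)^2-\sigma(\xi-1)^2$, the bracket in (S.10) equals

$$\sigma_i\Big[(\xi_{ij}^2-1)\{\chi_0(\mu_j)-\chi_0(w_i)\}-(\xi_{ij}-1)^2\chi_1(w_i)\Big]+(\sigma_i\xi_{ij}-1)^2\chi_1(w_i).$$

The first part is zero if $\xi_{ij}=1$, and is positive otherwise by Lemma 4. The second part is nonnegative.

In both cases, the bracket in (S.10) is nonnegative and vanishes only if $w_i=\mu_j$ and $\sigma_i=1$. Each $i$ has some $j$ with $\pi_{ij}>0$, which proves the lemma. ∎

### S5. Proof of Theorem 2

*Data with $q$ distinct points.* By A.1 the points are affinely independent. Let the corresponding vectors be $v^{(j)}$, with multiplicities $N_j$. Since $E_Nv_iv_i^\top=I_q$, the vectors $(N_j/N)^{1/2}v^{(j)}$ form an orthonormal basis. Therefore

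$$\sigma_i=\rho_i=\frac N{qN_j}\qquad\text{when }v_i=v^{(j)}. \tag{S.11}$$

For a balanced simplex this gives $Q=0$. Write $f_0$ for its function $f$.

The convex hull of a balanced simplex has volume $|\det(v^{(1)},\ldots,v^{(q)})|/d!=q^{q/2}/d!$. In barycentric coordinates $p_1,\ldots,p_q$ we have $e^{-\tau}=\prod_j(qp_j)$, whatever the common multiplicity. For $\theta$ uniform on the hull and $k\ge0$, Dirichlet's integral and Gauss's multiplication formula give

$$Ee^{-k\tau}=\frac{q^{qk}\Gamma(q)\Gamma(k+1)^q}{\Gamma(qk+q)}=\prod_{j=1}^d\frac{\Gamma(k+1)\Gamma(1+j/q)}{\Gamma(k+1+j/q)}=E(U_1\cdots U_d)^k.$$

So $e^{-\tau}$ is distributed as $U_1\cdots U_d$, a classical representation (Glaser (1976)). Hence $\int_0^tf_0(s)ds=\Omega_d(t)$, and a balanced simplex gives equality in (2.3).

*The inequality.* Now take arbitrary data satisfying the hypotheses. By Lemmas 3 and 5, and by continuity,

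$$tf(t)\ge\int_0^t\kappa(t-s)f(s)\,ds,\qquad0<t\le t_c.$$

The function $f_0$ satisfies the same relation with equality. Fix $0<\gamma<1$ and put $g=f-\gamma f_0$. By (S.3), $g$ is positive near zero. If $g$ had a first zero $t\in(0,t_c]$, then

$$0=tg(t)\ge\int_0^t\kappa(t-s)g(s)\,ds>0,$$

which is impossible. Letting $\gamma\to1$ gives $f\ge f_0$ on $(0,t_c]$. Integration proves (2.3).

*Equality.* If equality holds in (2.3), then $f=f_0$ on $(0,t_c]$. The right side of (S.7) then vanishes for almost every $t<t_c$. Fix one such $t$. By Lemma 5, $Q(\theta,t-\tau(\theta))=0$ for almost every $\theta$ with $\tau(\theta)<t$.

By (S.2), two distinct points $V_i$ and $V_{i'}$ have the same weight only when $\nabla l(\theta)$ is orthogonal to $V_i-V_{i'}$. This happens on a null set, because $\nabla l$ is a diffeomorphism onto its image. We can therefore choose $\theta$ at which $Q$ vanishes and distinct points have distinct weights.

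By Lemma 5 there are at most $q$ distinct points, and $\sigma_i=1$ for all $i$. By A.1 there are exactly $q$ distinct points, and (S.11) gives $N_j=N/q$. ∎

### S6. Proof of Corollary 2

Put $\alpha_j=j/q$, so that $\sum_j\alpha_j=d/2$. The variable $-\log U_j$ has density $\alpha_je^{-z}(1-e^{-z})^{\alpha_j-1}$. Let $Z=(Z_1,\ldots,Z_d)$ be the first $d$ coordinates of a Dirichlet$(\alpha_1,\ldots,\alpha_d,1)$ vector. Rescaling the integral that defines $\Omega_d$ gives

$$\Omega_d(t)=C_d'\,t^{d/2}E\Phi(tZ),\qquad\Phi(z)=\prod_{j=1}^de^{-z_j}\Big(\frac{z_j}{1-e^{-z_j}}\Big)^{1-\alpha_j},$$

for a constant $C_d'$. Letting $t\to0$ and using (S.3) shows that $C_d't^{d/2}$ is the volume of $\{q\|\theta\|^2/2\le t\}$. At $t=t_c$ this ball is $I_{\rm JKN}(c)$. Hence $R_d(x)=E\Phi(qxZ/2)$.

We have $EZ_j=2\alpha_j/(d+2)$ and $\Phi(z)\ge\exp(-\sum_jz_j)$. Jensen's inequality gives

$$R_d(x)\ge\exp\Big\{-\frac{qdx}{2(d+2)}\Big\}\ge e^{-dx/2}.$$

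Finally, $\Phi(z)=1-\sum_j(1+\alpha_j)z_j/2+O(\|z\|^2)$ and $\sum_j\alpha_j(1+\alpha_j)=d(5d+4)/(6q)$. Taking expectations gives the stated expansion. ∎

## References

Adimari, G. and Chiogna, M. (2012). Jackknife empirical likelihood based confidence intervals for partial areas under ROC curves. *Statist. Sinica* **22**, 1457-1477.

Ball, K. (1991). Volume ratios and a reverse isoperimetric inequality. *J. London Math. Soc.* **44**, 351-359.

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* **134**, 335-361.

Duchi, J. C., Glynn, P. W. and Namkoong, H. (2021). Statistics of robust optimization: A generalized empirical likelihood approach. *Math. Oper. Res.* **46**, 946-969.

Fang, K.-T. and Mukerjee, R. (2005). Expected lengths of confidence intervals based on empirical discrepancy statistics. *Biometrika* **92**, 499-503.

Glaser, R. E. (1976). The ratio of the geometric mean to the arithmetic mean for a random sample from a gamma distribution. *J. Amer. Statist. Assoc.* **71**, 480-487.

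Jing, B., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. *J. Amer. Statist. Assoc.* **104**, 1224-1232.

Lam, H. (2019). Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. *Oper. Res.* **67**, 1090-1105.

Lutwak, E., Yang, D. and Zhang, G. (2007). Volume inequalities for isotropic measures. *Amer. J. Math.* **129**, 1711-1723.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237-249.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**, 90-120.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics, Hayward.

Steutel, F. W. and van Harn, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker, New York.

Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Ann. Statist.* **32**, 1215-1221.

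Wang, Z. and Chang, Y. (2011). Marker selection via maximizing the partial area under the ROC curve of linear risk scores. *Biostatistics* **12**, 369-385.

Yang, H., Lu, K. and Zhao, Y. (2017). A nonparametric approach for partial areas under ROC curves and ordinal dominance curves. *Statist. Sinica* **27**, 357-371.
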